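# Unbiasedness Is Not Free: How Many Passes It Takes to Measure the Order Effects of LLM Readers and Judges

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model's dependence on the order of $K$ options splits into modes, among them slot preferences, precedence cycles (curl) and adjacency effects. Yuan and Yuan (2026) estimate the energy of each mode without bias and without enumerating all $K!$ orders. We ask how many forward passes such a measurement needs to reach root-mean-square error $\varepsilon$ on every reader. For curl, their U-statistic needs $\Theta(K/\varepsilon+\varepsilon^{-2})$ passes. No unbiased nonadaptive estimator improves this rate, nor does any estimator based on independent random orders with their rotations and reversals. A small bias and correlated pairs of orders remove the dependence on $K$: all seven of their mode energies can be estimated from $O(\varepsilon^{-2}\log^8(1/\varepsilon))$ passes. For curl this is optimal up to the logarithmic factor. More generally, a mode can be measured to every fixed accuracy at a cost independent of $K$ exactly when its projector is approximable by signed averages of bounded weight. The isotypic component containing curl fails this test and needs $\Omega((K/\varepsilon)^{2/3})$ passes, even adaptively. All lower bounds assume $K/\sqrt{K!}\le\varepsilon\le\varepsilon_0$, for an absolute constant $\varepsilon_0$.

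## 1 Introduction

Reordering a list can change what a language model says about it, both in multiple-choice reading (Zheng et al., 2024) and in listwise ranking (Tang et al., 2024). Averaging over a few orders helps, and which orders to use depends on the kind of sensitivity the model has. Yuan and Yuan (2026) make this precise. They split a readout on $S_K$ into seven orthogonal modes and identify which modes each averaging design removes. Their Theorem 3, called $K$-free estimation, gives unbiased estimators of the mode energies from closed-form kernels.

That theorem avoids summing over $S_K$, but it does not bound the number of model calls. The curl space has dimension $\binom{K-1}{2}$, so two independent orders have nearly orthogonal curl features. We show that the number of calls must then grow linearly in $K$. Recentering, reversal pairing and cyclic orbits do not prevent this growth, and neither does any other nonadaptive scheme that stays unbiased.

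The growth disappears once a small bias is allowed. Writing the curl projector exactly as a signed average of slot permutations takes total weight $\Theta(K)$. Approximating it to within $\eta$ in operator norm takes weight only $O(\log^4(1/\eta))$, whatever $K$ is. The same upper bound holds for the other six modes. A converse shows that this approximate weight limits every method, including adaptive and nonlinear ones.

Our contributions, for worst-case readers and with lower bounds in the range $K/\sqrt{K!}\le\varepsilon\le\varepsilon_0$, are:

- **The rate of the existing approach.** For curl, unbiased nonadaptive audits and independent-origin panels both have optimal cost $\Theta(K/\varepsilon+\varepsilon^{-2})$ (Theorem 1).
- **A budget independent of $K$.** All seven energies can be measured with $O(\varepsilon^{-2}\log^8(1/\varepsilon))$ nonadaptive passes. Precedence interactions of any fixed order can too, with a larger power of the logarithm (Theorem 2).
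- **A characterization.** Approximate weight decides which modes admit such a budget (Theorem 3).
- **Modes that do not.** The isotypic component containing curl, and almost every copy of curl inside it, need polynomially many passes in $K$ (Corollaries A and B).

## 2 Theory: What Each Audit Costs

### 2.1 Readers, modes, and audits

Let $K\ge4$. An order $\pi\in S_K$ shows item $\pi(s)$ in slot $s\in\{0,\dots,K-1\}$. A *reader* $f$ maps each order to a probability vector over two or more classes. Inner products average over $S_K$, and operators act on each class separately. Write $(R_gf)(\pi)=f(\pi g)$, and let $\mathsf c$ and $\mathsf r$ be rotation and reversal of the slots.

A *mode* is a nonzero subspace $A$ of the real mean-zero functions $L_0^2(S_K)$ that is invariant under relabeling the items. Its *energy* is $E_A(f)=\|P_Af\|^2$, where $P_A$ is the orthogonal projector. The seven modes of Yuan and Yuan, recalled in Appendix A.1, are

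$$
L_0^2=\mathcal H_U^+\oplus\mathcal H_{\rm sa}\oplus\mathcal H_{\rm he}\oplus\mathcal H_{\rm grad}\oplus\mathcal H_{\rm ou,rest}\oplus\mathcal H_{\rm curl}\oplus\mathcal H_{\rm ho}.
\tag{1}
$$

An *audit with $m$ passes* is a randomized algorithm that evaluates $f$ on at most $m$ orders and returns a number $Y$. It has *error $\varepsilon$* if $\mathbb E(Y-E_A(f))^2\le\varepsilon^2$ for every reader. Let $m_\varepsilon(A)$ be the fewest passes that achieve this. An audit is:

- *unbiased* if $\mathbb EY=E_A(f)$ for every reader;
- *nonadaptive* if it chooses all its orders before seeing any output;
- a *panel audit* if it draws $n\le m$ independent uniform origins $\pi_a$ and evaluates $f$ only on the orbits $\pi_a\langle\mathsf c,\mathsf r\rangle$.

Panel audits include the i.i.d., reversal-paired and cyclic-orbit estimators of Yuan and Yuan, with any post-processing.

The letters $c$ and $C$ denote positive absolute constants, and $C_t$ depends only on $t$. Our lower bounds hold when

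$$
K/\sqrt{K!}\le\varepsilon\le\varepsilon_0,
\tag{2}
$$

where $\varepsilon_0$ is a small absolute constant. Some lower limit on $\varepsilon$ is necessary, since $K!$ passes give every energy exactly.

### 2.2 The cost of unbiasedness and of independent origins

**Theorem 1 (Lower bounds for curl).** *Assume (2), and consider an audit of $\mathcal H_{\rm curl}$ with $m$ passes and error $\varepsilon$.*

1. *Always, $m\ge c\varepsilon^{-2}$.*
2. *If the audit is unbiased, then $m\ge c(K/\varepsilon)^{2/3}$. If it is also nonadaptive, then $m\ge cK/\varepsilon$.*
3. *If it is a panel audit, biased or not, then it uses at least $cK/\varepsilon$ origins.*

*The kernel U-statistic has error $\varepsilon$ with $C(K/\varepsilon+\varepsilon^{-2})$ passes. It is therefore optimal up to a constant among unbiased nonadaptive audits and among panel audits.*

*Idea.* For a reader with independent random answers, we bound the first two derivatives of the audit's mean output with respect to the answer probabilities. An accurate audit must have large derivatives.

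### 2.3 Signed pair audits

Every operator that commutes with relabeling has the form $T=\sum_g\nu_gR_g$. Call $\sum_g|\nu_g|$ its *weight*, and define the *approximate weight* of a mode by

$$
w_\eta(A)=\min\Big\{\sum_g|\nu_g|\ :\ \Big\|\sum_g\nu_gR_g-P_A\Big\|\le\eta\Big\}.
$$

The norm is the operator norm on all of $L^2(S_K)$, so no assumption is made about the reader's higher-order effects.

**Proposition 1 (Pair audit).** *For every mode and every $0<\varepsilon\le1/2$, some nonadaptive audit has error $\varepsilon$ with $C\,w_{\varepsilon/2}(A)^2\,\varepsilon^{-2}$ passes.*

The audit draws a uniform anchor $\pi$ and a slot permutation $g$ with probability proportional to $|\nu_g|$. It records the agreement $\langle f(\pi),f(\pi g)\rangle$ with the sign of $\nu_g$, then rescales and averages.

Let $\mathcal P_t$ be the span of the functions that depend only on the relative order of some $t$ items.

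**Theorem 2 (Budgets independent of $K$).** *Let $K\ge4$ and $0<\eta,\varepsilon\le1/2$.*

1. *Each mode $A$ in (1) has $w_\eta(A)\le C\log^4(1/\eta)$. All seven energies can therefore be estimated nonadaptively, each with error $\varepsilon$, from $C\varepsilon^{-2}\log^8(1/\varepsilon)$ passes.*
2. *For $2\le t\le K$, the mode $\mathcal P_t\cap L_0^2$ has $w_\eta\le C_t\log^{3t-2}(1/\eta)$. Its energy can be estimated nonadaptively from $C_t\varepsilon^{-2}\log^{6t-4}(1/\varepsilon)$ passes.*

*Idea.* We generate the order from independent variables. For precedence, we sort uniform scores. For slots and adjacency, we plant the isolated edges of a sparse random graph in the order. Each projector is then expressed exactly through the first few Hoeffding levels of these variables, and polynomial extrapolation isolates those levels.

For precedence the resulting pairs have a simple description. One draws $K$ independent points from a density on the unit square with uniform marginals, then sorts them once by each coordinate.

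### 2.4 Approximate weight limits every audit

**Theorem 3 (Characterization).** *Assume (2) and put $\eta=C\varepsilon\log(1/\varepsilon)$. If a mode $A$ has an audit with $m$ passes and error $\varepsilon$, then*

$$
w_\eta(A)\le C\varepsilon\,m\sqrt{\min(m,\,K\log K)}.
$$

*If the audit is nonadaptive, then $w_\eta(A)\le C\varepsilon m$. In particular,*

$$
c\Big(\frac{w_\eta(A)}{\varepsilon}\Big)^{2/3}\le m_\varepsilon(A)\le C\Big(\frac{w_{\varepsilon/2}(A)}{\varepsilon}\Big)^2 .
$$

*Consequently, for any sequence of modes $A_K\subseteq L_0^2(S_K)$, the following are equivalent:*

- *$\sup_Km_\varepsilon(A_K)<\infty$ for every $\varepsilon>0$;*
- *$\sup_Kw_\eta(A_K)<\infty$ for every $\eta>0$.*

*Idea.* When the weight is large, duality produces two covariance functions on $S_K$ that are uniformly close but put different energy in $A$. Few passes cannot distinguish the corresponding random readers.

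Thus, whenever some method reaches every fixed accuracy at a cost independent of $K$, signed pair audits do too.

## 3 Boundaries: Modes That Stay Expensive

Curl is one copy of the irreducible representation $(K-2,1,1)$. The sum of all copies is the isotypic component $I_{(K-2,1,1)}$, which holds the antisymmetric two-item interactions. Yuan and Yuan use it to compare the blind spots of rotation and Williams designs.

**Corollary A (The isotypic component).** *We have $w_{1/4}(I_{(K-2,1,1)})\ge(K-1)(K-2)/(4K)$. Under (2), every audit of this mode with error $\varepsilon$ needs $c(K/\varepsilon)^{2/3}$ passes, and every nonadaptive one needs $cK/\varepsilon$.*

Larger dimension is not the only source of difficulty. Let $\rho$ be a real orthogonal irreducible representation of $S_K$ of degree $d\ge3$. Each unit vector $v\in\mathbb R^d$ defines a $d$-dimensional mode

$$
A_v=\{\pi\mapsto\langle b,\rho(\pi)v\rangle: b\in\mathbb R^d\}.
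$$

**Corollary B (Almost every irreducible mode).** *With probability at least $1-1/K!$ over a uniform unit vector $v$, for all $\varepsilon$ satisfying (2),*

$$
m_\varepsilon(A_v)\ge c\max\Big\{\Big(\frac{d}{\varepsilon^2K\log K}\Big)^{1/3},\ \frac{\sqrt d}{\varepsilon K\log K}\Big\}.
$$

For $\rho=(K-2,1,1)$, these modes have the same dimension and representation type as curl. The low cost of curl therefore comes from its position inside the isotypic component. Table 1 collects the bounds.

| Mode | Audits allowed | Passes for error $\varepsilon$ |
|---|---|---|
| Curl | unbiased nonadaptive, or panel | $\Theta(K/\varepsilon+\varepsilon^{-2})$ |
| Curl | unbiased | $\Omega((K/\varepsilon)^{2/3})$ |
| Curl | all | $\Omega(\varepsilon^{-2})$ |
| **Each mode in (1)** | **signed pairs** | $O(\varepsilon^{-2}\log^8(1/\varepsilon))$ |
| $I_{(K-2,1,1)}$ | all | $\Omega((K/\varepsilon)^{2/3})$ |
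| Random copy of curl | all | $\Omega\big((K/(\varepsilon^2\log K))^{1/3}\big)$ |

*Table 1: Worst-case cost of measuring a mode energy. Lower bounds assume (2). The last row holds with probability at least $1-1/K!$.*

## 4 Related Work

**Order averaging and audits.** The closest work is Yuan and Yuan (2026), from which we take the decomposition (1), its kernels and the U-statistic. Li and Ding (2026) analyze Williams designs for LLM judges. Fitas (2026) bounds the worst-case risk of balanced designs and gives an unbiased estimator of a risk difference at four options. We know of no earlier bounds on the optimal number of passes needed to estimate the mode energies in (1).

**Estimating low-degree weight.** On the Boolean cube, correlated queries estimate first-level Fourier weight at a cost independent of the dimension (Matulef et al., 2010). From independent samples, related quadratic functionals cost about the square root of the dimension (Kong and Valiant, 2018). Lemma A.1 is the classical device of integrating Riesz products against a signed measure to approximate a projection with logarithmic weight (Méla, 1982). Our contribution on this side is the exact reduction of each order mode to a setting where that device applies. Corollaries A and B show that other modes of degree two admit no such reduction.

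**Couplings for $S_K$.** Transferring operators from a product space through a coupling follows Filmus et al. (2020), who use it to prove hypercontractivity. Our slot coupling is a variant of theirs. Sorting uniform scores and applying Hoeffding's decomposition is standard for pattern counts (Janson et al., 2015); see also Even-Zohar (2020).

**Query lower bounds.** Comparing rounded Gaussian inputs through second derivatives follows Raz and Tal (2019) and Wu (2020). The adaptive estimate in Lemma A.3 is a second-level Fourier growth bound for decision trees, of the kind proved by Tal (2020). We prove the variance-sensitive form we need and combine it with duality for $w_\eta$.

## 5 Conclusion

In the range (2), the kernel estimator of curl energy has the best rate available to unbiased nonadaptive audits and to panel audits, and that rate is linear in $K$. Signed pair audits remove $K$ from the budget for all seven modes. Approximate weight says how far this improvement extends. It covers precedence interactions of every fixed order, but not the isotypic component containing curl or a typical copy of curl.

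## Limitations

The bounds concern additive error on worst-case readers, and actual language models may be easier to audit. We ran no experiments. Constants and logarithmic powers are not optimized, and we claim no practical saving at $K\le10$. We do not know whether $O(\varepsilon^{-2})$ passes suffice for curl with no logarithmic factor. Theorem 3 leaves a gap between the exponents $2/3$ and $2$. We do not claim that Corollaries A and B, or the adaptive bound in Theorem 1(2), are tight.

## Appendix A: Complete Proofs

### A.1 Setting and Notation

**Kernels.** Put $N=K!$. An operator $T$ has kernel $k$ if $(Tu)(\pi)=\mathbb E_\sigma k(\pi,\sigma)u(\sigma)$. For a mode of dimension $d$, the kernel of the projector satisfies $k(\pi,\pi)=d$ and $\mathbb E_\sigma k(\pi,\sigma)^2=d$. We write $uu^*$ for the operator $h\mapsto u\langle u,h\rangle$. Let $P_0$ project onto constants, and let $P_\pm=\frac12(I\pm R_{\mathsf r})$.

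**Modes.** Let $P_{\rm un}$ project onto the mean-zero functions in the span of the indicators $u_{is}=\mathbf 1[\pi(s)=i]$, and put $Q=I-P_0-P_{\rm un}$. Define

$$
\phi_{ij}=\operatorname{sgn}\big(\pi^{-1}(j)-\pi^{-1}(i)\big),\qquad s_i=\sum_{j\ne i}\phi_{ij}=K-1-2\pi^{-1}(i).
$$

For an unordered pair $e$ of items, let $a_e$ indicate that they are adjacent. Then $\mathcal H_{\rm grad}=\operatorname{span}\{s_i\}$ and $\mathcal H_{\rm sa}=\operatorname{span}\{Qa_e\}$. The space $\mathcal H_{\rm curl}$ consists of the sums $\sum_{i<j}b_{ij}\phi_{ij}$, where $b$ is skew with zero row sums. The projectors onto $\mathcal H_U^+$, $\mathcal H_{\rm ou,rest}$, $\mathcal H_{\rm he}$ and $\mathcal H_{\rm ho}$ are, respectively,

$$
P_+P_{\rm un},\qquad P_-P_{\rm un}-P_{\rm grad},\qquad P_+Q-P_{\rm sa},\qquad P_-Q-P_{\rm curl}.
\tag{3}
$$

**Facts from Yuan and Yuan (2026, Appendix A).**

- **(F1)** $\operatorname{span}\{\phi_{ij}\}=\mathcal H_{\rm grad}\oplus\mathcal H_{\rm curl}$ orthogonally, and $\dim\mathcal H_{\rm curl}=\binom{K-1}2$. Curl functions satisfy $u(\pi\mathsf c)=u(\pi)=-u(\pi\mathsf r)$.
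- **(F2)** $P_{\rm un}$ has kernel $(K-1)(F-1)$, where $F$ counts the slots on which two orders agree. Moreover,
$$
P_{\rm grad}=\frac3{K(K+1)}\sum_is_is_i^*,\qquad P_{\rm curl}=3\sum_{i<j}\phi_{ij}\phi_{ij}^*-\frac3K\sum_is_is_i^*.
$$
- **(F3)** The map $b\mapsto Q\sum_eb_ea_e$ vanishes on weights of the form $b_{\{i,j\}}=z_i+z_j$. On their orthogonal complement it is $\sqrt{2/K}$ times an isometry onto $\mathcal H_{\rm sa}$. Hence $\sum_e(Qa_e)(Qa_e)^*=\frac2KP_{\rm sa}$.

**Classical tools.** Besides the Azuma and Efron–Stein inequalities, we use the following.

- **(T1)** The coefficient of $z^k$ in a real polynomial $p$ of degree at most $L$ has absolute value at most $C_kL^k\max_{[-1/2,1/2]}|p|$ (Bernstein's inequality; Borwein and Erdélyi, 1995).
- **(T2)** Let $X^0,X^1$ be independent centered Gaussian vectors with covariances $\Sigma^0,\Sigma^1$, and let $X^\tau=\sqrt{1-\tau}X^0+\sqrt\tau X^1$. For smooth $G$ with bounded derivatives,
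$$
\mathbb EG(X^1)-\mathbb EG(X^0)=\frac12\int_0^1\sum_{i,j}(\Sigma^1-\Sigma^0)_{ij}\,\mathbb E\,\partial_i\partial_jG(X^\tau)\,d\tau.
$$
- **(T3)** A 2-Lipschitz function on the unit sphere of $\mathbb R^d$ deviates from its mean by more than $s$ with probability at most $2e^{-cds^2}$.

For (T2) and (T3), see Vershynin (2018, Chapters 7 and 5).

### A.2 Auxiliary Lemmas

For an operator between $L^2$ spaces of probability measures, let $\operatorname{wt}(T)$ be its $L^\infty\to L^\infty$ norm. For $T=\sum_g\nu_gR_g$ this equals $\sum_g|\nu_g|$. Averaging an arbitrary operator on $L^2(S_K)$ over conjugation by relabelings increases neither its weight nor its distance from $P_A$. So any operator may be used to bound $w_\eta(A)$ from above.

Call a family of operators *$a$-cheap* if their operator norms are bounded and, for every $\eta\le1/2$, each is within $\eta$ of an operator of weight $O(\log^a(1/\eta))$. Constants must be uniform over the family, and in particular over $K$. We use three immediate rules:

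- Conditional expectations and the operators $R_g$ are $0$-cheap.
- A linear combination of $a$-cheap operators with bounded total coefficient is $a$-cheap.
- A product of an $a$-cheap and a $b$-cheap operator is $(a+b)$-cheap.

**Lemma A.1 (Coefficient extraction).** *Fix $k\ge1$. Let $T(z)=\sum_jz^jT_j$ be an operator polynomial with $\|T_j\|\le1$ for all $j$ and $\operatorname{wt}(T(z))\le1$ on $[-\frac12,\frac12]$. Then $T_k$ is $k$-cheap, with constants depending only on $k$.*

*Proof.* Take $L\ge k$. By (T1), Hahn–Banach and Riesz representation, there is a signed measure $\mu$ on $[-\frac12,\frac12]$ of total variation at most $C_kL^k$ such that $\int z^jd\mu=\mathbf 1[j=k]$ for $0\le j\le L$. The operator $\int T(z)\,d\mu$ has weight at most $C_kL^k$. Its distance from $T_k$ is at most $C_kL^k\sum_{j>L}2^{-j}=C_kL^k2^{-L}$. Take $L$ to be a sufficiently large multiple of $\log(1/\eta)$. ∎

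On a finite product of probability spaces, write $L^2=\bigoplus_SH_S$ for the Hoeffding decomposition. Functions in $H_S$ depend only on the coordinates in $S$ and have mean zero in each of them. Let $\Pi_j$ project onto $\bigoplus_{|S|=j}H_S$.

For an operator $U$ on $L_0^2([0,1])^{\otimes k}$, let $[U]$ act on $L^2([0,1]^K)$ as $U$ on each $H_S$ with $|S|=k$, and as zero on the other components. The components are orthogonal, so

$$
\|[U]\|\le\|U\|\quad\text{for every }K.
\tag{4}
$$

Call a kernel $B$ on $[0,1]^2$ *admissible* if $|B|\le1$ and $B$ integrates to zero in each variable.

**Lemma A.2 (Product spaces).** *(a) $\Pi_1$ is $2$-cheap, uniformly over all product spaces. (b) For fixed $k\ge1$, $[B^{\otimes k}]$ is $k$-cheap, uniformly over $K$ and admissible $B$.*

*Proof.* (a) Keeping each coordinate with probability $z^2$, and resampling it otherwise, defines the Markov operator $\sum_jz^{2j}\Pi_j$. Apply Lemma A.1 to its coefficient of $z^2$.

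(b) For $|z|\le1$, the kernel $\prod_i(1+zB(x_i,y_i))$ is Markov. Its operator is $\sum_jz^j[B^{\otimes j}]$, whose coefficients have norm at most 1 by (4). Apply Lemma A.1. ∎

**Setting for the lower bounds.** For $u:S_K\to\{\pm1\}$, the reader $f=(\frac{1+u}2,\frac{1-u}2)$ has $E_A(f)=\frac12\|P_Au\|^2$. Any further classes get probability zero. Doubling the output of an audit therefore gives an instance of the following setting.

Let $\Omega$ be a finite set with the uniform measure and $|\Omega|\ge\varepsilon^{-2}\ge4$. Let $P$ be an orthogonal projector on $L^2(\Omega)$ with kernel $k$, and put $\mathcal E(u)=\|Pu\|^2$. An algorithm reads a set $S$ of at most $m$ entries of $u\in\{\pm1\}^\Omega$. It returns $Y$, with $\mathbb E(Y-\mathcal E(u))^2\le4\varepsilon^2$ for every $u$.

For $x\in[-\frac12,\frac12]^\Omega$, let $\mathbb E_x$ denote expectation when the $u_i$ are independent signs with means $x_i$. Put $H(x)=\mathbb E_xY$, a multilinear polynomial. Expanding $\mathcal E(u)=|\Omega|^{-2}\sum_{i,j}k_{ij}u_iu_j$ gives

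$$
\mathbb E_x\mathcal E=\|Px\|^2+|\Omega|^{-2}\sum_ik_{ii}(1-x_i^2),\qquad |H(x)-\mathbb E_x\mathcal E|\le2\varepsilon.
\tag{5}
$$

For a symmetric matrix $\Delta$ with zero diagonal, put $\delta=\max_{i,j}|\Delta_{ij}|$ and

$$
\Gamma(\Delta)=
\begin{cases}
\big(\mathbb E\sum_{i,j\in S}\Delta_{ij}^2\big)^{1/2}&\text{if the algorithm is nonadaptive},\\[2pt]
\delta\,m\sqrt{\min(m,\log|\Omega|)}&\text{otherwise}.
\end{cases}
$$

The first expression is at most $\delta m$.

**Lemma A.3 (Derivatives of an audit).** *For every $x\in[-\frac12,\frac12]^\Omega$:*

*(a) $|\sum_iv_i\partial_iH(x)|\le C\varepsilon\sqrt m$ whenever all $|v_i|\le1$;*

*(b) $|\sum_{i,j}\Delta_{ij}\partial_i\partial_jH(x)|\le C\varepsilon\,\Gamma(\Delta)$.*

*Proof.* We first bound the variance of $Y$. The difference between the values of $\mathcal E$ at $u_i=1$ and at $u_i=-1$ is

$$
\frac4{|\Omega|^2}\sum_{j\ne i}k_{ij}u_j=\frac4{|\Omega|}\Big((Pu)_i-\frac{k_{ii}}{|\Omega|}u_i\Big).
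$$

Since $0\le k_{ii}\le|\Omega|$ and $\|Pu\|\le1$, the squares of these differences sum to at most $64/|\Omega|$. Efron–Stein gives $\operatorname{Var}_x\mathcal E\le16/|\Omega|\le16\varepsilon^2$. Hence $Y$ has standard deviation at most $6\varepsilon$ under $\mathbb E_x$.

Put $\zeta_i=u_i/(1+u_ix_i)$. These variables are independent, have mean zero, and satisfy $|\zeta_i|\le2$. Differentiating the product law gives

$$
\partial_iH=\mathbb E_x[Y\zeta_i],\qquad \partial_i\partial_jH=\mathbb E_x[Y\zeta_i\zeta_j]\quad(i\ne j).
$$

Given the algorithm's coins and the answers it has seen, the unread entries are independent with their original laws. Terms with an index outside $S$ therefore contribute nothing. We may assume that the entries read, $i_1,i_2,\dots$, are distinct.

(a) The sum equals $\mathbb E_x[Y\sum_tv_{i_t}\zeta_{i_t}]$. The second factor is a martingale sum with mean zero and variance at most $4m$. Apply Cauchy–Schwarz to its covariance with $Y$.

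(b) The sum equals $\mathbb E_x[YZ]$, where

$$
Z=\sum_{i,j\in S}\Delta_{ij}\zeta_i\zeta_j=2\sum_t\zeta_{i_t}W_t(i_t),\qquad W_t(j)=\sum_{a<t}\Delta_{i_aj}\zeta_{i_a}.
$$

This is also a martingale sum with mean zero, so it suffices to prove $\mathbb E_xZ^2\le C\Gamma(\Delta)^2$.

In the nonadaptive case, the products $\zeta_i\zeta_j$ for different pairs are orthogonal given $S$. This yields $\mathbb E_xZ^2\le32\,\Gamma(\Delta)^2$.

In general, $\mathbb E_xZ^2\le16\sum_t\mathbb E_x\max_jW_t(j)^2$. For each fixed $j$, the process $W_t(j)$ is a martingale with increments bounded by $2\delta$. So $\max_jW_t(j)^2\le4\delta^2m^2$ always. Azuma's inequality and a union bound over $j$ also give $\mathbb E_x\max_jW_t(j)^2\le C\delta^2m\log|\Omega|$. Sum the smaller bound over $t\le m$. ∎

Fix a smooth odd function $\theta$ with $0\le\theta'\le1$ that equals the identity on $[-\frac14,\frac14]$ and is constant on $[\frac12,\infty)$. Then $|\theta|\le\frac12$. We apply $\theta$ to vectors entrywise.

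**Lemma A.4 (Gaussian comparison).** *Let $X^0,X^1$ be centered Gaussian vectors on $\Omega$ whose covariances $\Sigma^0,\Sigma^1$ have the same diagonal. Then*

$$
\big|\mathbb E\|P\theta(X^1)\|^2-\mathbb E\|P\theta(X^0)\|^2\big|\le4\varepsilon+C\varepsilon\,\Gamma(\Sigma^1-\Sigma^0).
$$

*Proof.* Put $\Delta=\Sigma^1-\Sigma^0$ and apply (T2) to $G=H\circ\theta$. Since $\Delta$ has zero diagonal, the integrand at a point $X$ is

$$
\sum_{i\ne j}\Delta_{ij}\,\theta'(X_i)\theta'(X_j)\,(\partial_i\partial_jH)(\theta(X)).
$$

Multiplying entries by numbers in $[0,1]$ does not increase $\Gamma$. Lemma A.3(b) thus gives $|\mathbb EG(X^1)-\mathbb EG(X^0)|\le C\varepsilon\Gamma(\Delta)$. Now use (5). Its diagonal term has the same mean for both vectors, because their one-dimensional marginals agree. ∎

### A.3 Theorem 1: Lower Bounds for Curl

Here $d=\binom{K-1}2$ and $k$ is the curl kernel. By choosing $\varepsilon_0$ small in (2), we may assume that $K$ is large.

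**Part (1).** Take $\Omega=S_K$. The function $v=\phi_{01}+\phi_{12}+\phi_{20}$ lies in $\mathcal H_{\rm curl}$ and takes values $\pm1$. By (5),

$$
H(v/2)-H(0)\ge\tfrac14(1-d/N)-4\varepsilon\ge\tfrac18.
$$

Integrating Lemma A.3(a) along the segment from $0$ to $v/2$ bounds the left side by $C\varepsilon\sqrt m$.

**Part (2).** We first show that $\mathbb E|k|\ge cK$. By (F2),

$$
k(\mathrm{id},\pi)=3\sum_{i<j}b_{ij}\phi_{ij}(\pi),\qquad b_{ij}=1-\frac{2(j-i)}K\in[-1,1],
$$

and the skew extension of $b$ has zero row sums. Generate $\pi$ by sorting independent uniform scores $x_i\in[0,1]$, and put

$$
\psi(x,y)=\operatorname{sgn}(y-x)+2(x-y).
$$

The zero row sums give $k(\mathrm{id},\pi)=3\sum_{i<j}b_{ij}\psi(x_i,x_j)$. The kernel $\psi$ is admissible. A product of four factors $\psi(x_i,x_j)$ thus has mean zero unless each index in it occurs at least twice. Only $O(K^4)$ products qualify, so $\mathbb Ek^4\le CK^4$. Since $\mathbb Ek^2=d$, Hölder's inequality gives

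$$
\sqrt d\ \ge\ \mathbb E|k|\ \ge\ \frac{d^{3/2}}{(\mathbb Ek^4)^{1/2}}\ \ge\ cK.
$$

In particular, $w_0(\mathcal H_{\rm curl})=\mathbb E|k|=\Theta(K)$.

For an unbiased audit, $H(x)=\mathbb E_x\mathcal E$, so $\partial_i\partial_jH=2k_{ij}/N^2$ for distinct orders $i,j$. Apply Lemma A.3(b) with $\Delta_{ij}=\operatorname{sgn}k_{ij}$ off the diagonal. This gives

$$
2\big(\mathbb E|k|-d/N\big)\le C\varepsilon\,\Gamma(\Delta).
$$

Here $\Gamma(\Delta)\le m^{3/2}$ in general, and $\Gamma(\Delta)\le m$ for a nonadaptive audit.

**Part (3).** Restrict to functions with $u(\pi\mathsf c)=u(\pi)=-u(\pi\mathsf r)$. Let $\Omega$ contain one order from each orbit of $\langle\mathsf c,\mathsf r\rangle$. Then $|\Omega|=N/(2K)\ge\varepsilon^{-2}$ by (2).

Restriction to $\Omega$ is an isometry from this space of functions onto $L^2(\Omega)$. By (F1) the space contains curl. So $P_{\rm curl}$ becomes a rank-$d$ projector $P$ on $L^2(\Omega)$ with the same kernel $k$. Even if a panel audit is shown its $n$ full orbits, it sees only $n$ independent uniform entries of $u|_\Omega$.

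Apply Lemma A.4 with $\Sigma^1_{ij}=k_{ij}/d$ and $\Sigma^0_{ij}=\mathbf 1[i=j]$. Then

$$
\Gamma^2\le n^2\,\mathbb Ek^2/d^2=n^2/d.
$$

The entries of $\theta(X^0)$ are independent and centered, so $\mathbb E\|P\theta(X^0)\|^2\le d/|\Omega|$. The vector $X^1$ lies in the range of $P$ and has $\mathbb E\|X^1\|^2=1$. By Cauchy–Schwarz, with $\xi$ a standard normal variable,

$$
\mathbb E\|P\theta(X^1)\|^2\ge\big(\mathbb E\langle\theta(X^1),X^1\rangle\big)^2=\big(\mathbb E\,\xi\theta(\xi)\big)^2=:c_0>0.
$$

Hence $c_0-d/|\Omega|\le4\varepsilon+C\varepsilon n/\sqrt d$. For small $\varepsilon_0$, this gives $n\ge cK/\varepsilon$.

**The U-statistic.** For i.i.d. uniform orders, the estimator of Yuan and Yuan (Theorem 3(c), with center zero) is

$$
\frac1{m(m-1)}\sum_{a\ne b}k(\pi_a,\pi_b)\langle f(\pi_a),f(\pi_b)\rangle.
$$

Each summand has mean $E_{\rm curl}$ and second moment at most $d$. Its conditional mean given $\pi_a$ is $\langle f(\pi_a),(P_{\rm curl}f)(\pi_a)\rangle$, which has second moment at most 1. The variance of the estimator is therefore at most $4/m+2d/(m(m-1))$, which gives the stated budget. ∎

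### A.4 Proposition 1: The Pair Audit

Let $T=\sum_g\nu_gR_g$ attain $w=w_{\varepsilon/2}(A)$. Draw $\pi$ uniformly and, independently, draw $g$ with probability $|\nu_g|/w$. The variable

$$
w\operatorname{sgn}(\nu_g)\,\langle f(\pi),f(\pi g)\rangle
$$

is bounded by $w$ and has mean $\langle f,Tf\rangle$. Since $\|f\|\le1$, this mean is within $\varepsilon/2$ of $E_A(f)$. The average of $\lceil2w^2/\varepsilon^2\rceil$ independent copies has mean squared error at most $\varepsilon^2$. Rounding up costs only a constant factor, because $w\ge\|T\|\ge3/4$. ∎

### A.5 Theorem 2: Budgets Independent of $K$

By Proposition 1, it suffices to prove the weight bounds.

**Step 1: an exact formula for the projector onto $\mathcal P_t$.** For $x\in[0,1]^K$, let $\pi_x$ list the items by increasing score, and put $(Ju)(x)=u(\pi_x)$. Then $J$ is an isometry and $J^*$ is conditional expectation given the order. Both have weight 1.

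Let $h=\mathbf 1[x_1<\dots<x_t]$ on $[0,1]^t$. For $0\le k\le t$, let $V_k\subseteq L_0^2([0,1])^{\otimes k}$ be spanned by the $k$-variable Hoeffding components of $h$, with their arguments in every order. These spaces are finite-dimensional and depend only on $t$. We claim that

$$
P_{\mathcal P_t}=J^*\Big(\sum_{k=0}^t[P_{V_k}]\Big)J.
\tag{6}
$$

The middle operator projects onto a space $\mathcal V$ that contains $J\mathcal P_t$. So the right side is self-adjoint and is the identity on $\mathcal P_t$. It remains to show that $J^*\mathcal V\subseteq\mathcal P_t$.

Each Hoeffding component of $h$ is a linear combination of conditional means of $h$ given some of its variables. Place such a conditional mean, in $j\le t$ variables, on items $i_1,\dots,i_j$. It has the form

$$
\mathbf 1[x_{i_1}<\dots<x_{i_j}]\prod_{l=0}^j\frac{g_l^{r_l}}{r_l!},\qquad\sum_lr_l=t-j,
$$

where $g_0,\dots,g_j$ are the lengths of the intervals into which these scores cut $[0,1]$.

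Condition on an order $\pi$ in which the indicator equals 1. The lengths are then Dirichlet with parameters $n_l+1$, where $n_l$ counts the other items in interval $l$. These parameters sum to $K+1$, so

$$
\mathbb E\Big[\prod_lg_l^{r_l}\,\Big|\,\pi\Big]=\frac{\prod_l(n_l+1)(n_l+2)\cdots(n_l+r_l)}{(K+1)(K+2)\cdots(K+t-j)}.
$$

This is a polynomial of degree $t-j$ in the $n_l$. Each $n_l$ is a sum of indicators that involve one item besides $i_1,\dots,i_j$. After expansion, every term depends on the relative order of at most $t$ items. This proves (6).

**Step 2: approximating the terms of (6).** The term $k=0$ is an expectation, so let $1\le k\le t$. For a dyadic interval $I$, let $I^-$ and $I^+$ be its left and right halves. With independent uniform signs $\xi_I$,

$$
\mathbf 1\big[\lfloor2^Lx\rfloor<\lfloor2^Ly\rfloor\big]=\sum_{l=0}^{L-1}\mathbb E_\xi\Big[\Big(\sum_{|I|=2^{-l}}\xi_I\mathbf 1_{I^-}(x)\Big)\Big(\sum_{|I|=2^{-l}}\xi_I\mathbf 1_{I^+}(y)\Big)\Big].
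$$

Replace each of the $t-1$ comparisons in $h$ by this function. The result is within $\sqrt t\,2^{-L/2}$ of $h$ in $L^2$. It is a linear combination of products $\prod_iu_i(x_i)$ with $|u_i|\le1$, whose coefficients have total absolute value at most $L^{t-1}$.

The component of $\prod_iu_i$ in $H_S$ is $\prod_{i\notin S}\mathbb Eu_i\prod_{i\in S}(u_i-\mathbb Eu_i)$. Fix an orthonormal basis of $V_k$. Each basis vector $v$ is then within $C_t2^{-L/2}$ of a combination of products of centered functions bounded by 1, with total coefficient at most $C_tL^{t-1}$.

It follows that $P_{V_k}=\sum_vvv^*$ is within $C_t2^{-L/2}$ of a combination of operators $B_1\otimes\dots\otimes B_k$. Every $B_i$ is admissible, and the total coefficient is at most $C_tL^{2t-2}$.

Since $V_k$ is invariant under permuting coordinates, symmetrizing this approximation does not increase its error. By polarization, with independent uniform signs $\xi_i$,

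$$
\frac1{k!}\sum_{\tau\in S_k}B_{\tau(1)}\otimes\dots\otimes B_{\tau(k)}=\frac{k^k}{k!}\,\mathbb E_\xi\Big[\xi_1\cdots\xi_k\Big(\frac1k\sum_i\xi_iB_i\Big)^{\otimes k}\Big].
$$

We may therefore use only powers $B^{\otimes k}$ of admissible kernels. Apply $[\,\cdot\,]$, which does not increase the error by (4). By Lemma A.2(b), each $[B^{\otimes k}]$ is within $2^{-L}$ of an operator of weight $C_tL^k$.

Altogether, $[P_{V_k}]$ is within $C_t(2^{-L/2}+L^{2t-2}2^{-L})$ of an operator of weight $C_tL^{3t-2}$. By (6), $P_{\mathcal P_t}-P_0$ is $(3t-2)$-cheap. This proves part (2).

**Step 3: gradient and curl.** Take $B(x,y)=(1-2x)(1-2y)$. The score in slot $s$ has mean $(s+1)/(K+1)$, so $J^*(1-2x_i)=s_i/(K+1)$. By (F2),

$$
J^*[B]J=\frac1{(K+1)^2}\sum_is_is_i^*=\frac K{3(K+1)}P_{\rm grad}.
$$

Thus $P_{\rm grad}$ is $1$-cheap. By (F1), $P_{\rm curl}=P_{\mathcal P_2}-P_0-P_{\rm grad}$, which is $4$-cheap.

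In Steps 4 and 5 we assume $K\ge24$ and put $p=1/K$. For the finitely many smaller $K$, the exact projectors have bounded weight.

**Step 4: slots.** Let $y_{is}$ be independent Bernoulli$(p)$ variables, viewed as a bipartite graph between items and slots. Call an edge of this graph *isolated* if it meets no other edge. Given $y$, choose $\pi$ uniformly among the orders that put $i$ in slot $s$ for every isolated edge $(i,s)$.

The construction is invariant under permuting items and slots, so $\pi$ is uniform. The stabilizer of $\pi$ has two orbits on item–slot pairs, distinguished by $u_{is}(\pi)$. Hence, for some number $\alpha$,

$$
\mathbb E[y_{is}-p\mid\pi]=\alpha\,(u_{is}(\pi)-p).
$$

An isolated edge is always used. Therefore

$$
p+\alpha(1-p)=\Pr(y_{is}=1\mid u_{is}=1)\ge(1-p)^{2K-2}\ge e^{-2},
$$

which gives $\alpha\ge1/20$.

Put $J_{\rm un}u=\mathbb E[u(\pi)\mid y]$. Its adjoint is conditional expectation given $\pi$. On the space of graphs,

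$$
\Pi_1=\frac1{p(1-p)}\sum_{i,s}(y_{is}-p)(y_{is}-p)^*.
$$

Also $\sum_{i,s}(u_{is}(\pi)-p)(u_{is}(\sigma)-p)=F-1$. By (F2),

$$
J_{\rm un}^*\Pi_1J_{\rm un}=\Big(\frac{\alpha K}{K-1}\Big)^2P_{\rm un}.
$$

Lemma A.2(a) shows that $P_{\rm un}$, and hence $Q$, is $2$-cheap.

**Step 5: adjacency.** Now let $y_e$ be independent Bernoulli$(p)$ variables indexed by unordered pairs of items. A *pairing* is a set of $\lfloor K/2\rfloor$ disjoint pairs. Given $y$, choose a uniform pairing $M$ of the items that contains every isolated edge. By symmetry, $M$ is uniform and

$$
\mathbb E[y_e\mid M]=\alpha'\,\mathbf 1[e\in M]+\beta+\beta'\,\mathbf 1[e\text{ contains the unpaired item}]
$$

for some numbers $\alpha',\beta,\beta'$. The last term is absent for even $K$.

Since $\Pr(e\in M)\le1/(K-1)$, we have

$$
\alpha'+\beta\ge(K-1)\,p(1-p)^{2K-4}\ge e^{-2}.
$$

Both indicators vanish with probability at least $1/2$, so $\beta\le2p$. Hence $\alpha'\ge1/20$.

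Fix a pairing $\mathfrak m$ of the slots. Given $(y,M)$, choose $\pi$ uniformly subject to $\pi(\mathfrak m)=M$. This order is uniform. Put $J_{\mathfrak m}u=\mathbb E[u(\pi)\mid y]$. The $\beta'$ term depends only on the item in the unpaired slot, so $Q$ removes it. Therefore

$$
QJ_{\mathfrak m}^*(y_e-p)=\alpha'\,Q\,\mathbf 1[e\in\pi(\mathfrak m)].
\tag{7}
$$

The adjacent slot pairs split into $\mathfrak m_0=\{\{0,1\},\{2,3\},\dots\}$ and $\mathfrak m_1=\{\{1,2\},\{3,4\},\dots\}$. For odd $K$ both are pairings, and we set $J_{\rm sa}=J_{\mathfrak m_0}+J_{\mathfrak m_1}$.

For even $K$, we complete $\mathfrak m_1$ with the pair $\ell=\{0,K-1\}$ and then cancel the contribution of $\ell$. For a uniform pairing $\mathfrak m$ containing $\ell$,

$$
\begin{aligned}
\mathbb E_{\mathfrak m}\mathbf 1[e\in\pi(\mathfrak m)]
&=\mathbf 1[\pi(\ell)=e]+\frac{\mathbf 1[\pi(\ell)\cap e=\emptyset]}{K-3}\\
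&=\frac{K-2}{K-3}\,\mathbf 1[\pi(\ell)=e]+\frac{1-|\pi(\ell)\cap e|}{K-3}.
\end{aligned}
$$

The last fraction is a combination of slot indicators, so $Q$ removes it. We set

$$
J_{\rm sa}=J_{\mathfrak m_0}+J_{\mathfrak m_1\cup\{\ell\}}-\frac{K-3}{K-2}\,\mathbb E_{\mathfrak m\ni\ell}J_{\mathfrak m}.
$$

For either parity, $J_{\rm sa}$ and its adjoint are $0$-cheap, and (7) gives $QJ_{\rm sa}^*(y_e-p)=\alpha'Qa_e$. By (F3),

$$
QJ_{\rm sa}^*\Pi_1J_{\rm sa}Q=\frac{\alpha'^2}{p(1-p)}\sum_e(Qa_e)(Qa_e)^*=\frac{2\alpha'^2K}{K-1}P_{\rm sa}.
$$

The operator $J_{\rm sa}^*\Pi_1J_{\rm sa}$ commutes with relabeling, so it is a combination of the $R_g$. Each $R_g$ commutes with $Q$, because it permutes the slot indicators. One factor $Q$ can thus be dropped. What remains is a product of two $2$-cheap operators, so $P_{\rm sa}$ is $4$-cheap.

**Step 6: the remaining modes.** The operators $P_\pm$ are $0$-cheap. Hence the four projectors in (3) are $4$-cheap as well, which proves part (1). ∎

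### A.6 Theorem 3: The Characterization

Put $\Lambda=m$ for a nonadaptive audit, and $\Lambda=m\sqrt{\min(m,\log N)}$ otherwise. Take $0<w<w_\eta(A)$, where $\eta$ is fixed below. We show that $w\le C\varepsilon\Lambda$.

**Duality.** Work in the space of self-adjoint operators that commute with relabeling, with the trace pairing. The compact convex sets $\{T:\operatorname{wt}(T)\le w\}$ and $\{P_A+U:\|U\|\le\eta\}$ are disjoint. So some $G$ in this space, of trace norm 1, satisfies

$$
\operatorname{tr}(GT)<\operatorname{tr}\big(G(P_A+U)\big)
$$

for all such $T$ and $U$.

Write $G=\frac1N\sum_g\gamma(g)R_g$, so that its kernel is $\gamma(\pi^{-1}\sigma)$. Self-adjointness gives $\operatorname{tr}(GR_g)=\gamma(g^{-1})=\gamma(g)$. Put $\delta=\max_g|\gamma(g)|>0$. Choose $T=\pm\frac w2(R_g+R_{g^{-1}})$ at a maximizing $g$, and choose $U=-\eta\operatorname{sgn}(G)$. This yields

$$
\operatorname{tr}(GP_A)>w\delta+\eta.
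\tag{8}
$$

**Two random readers.** Split $G=G_+-G_-$ into its positive and negative parts, which also commute with relabeling. Their kernels $\gamma_\pm$ are positive semidefinite, with constant diagonals $\operatorname{tr}G_\pm$ that sum to 1. Put $s^2=1/(128\log(1/\varepsilon))$ and define covariances

$$
\Sigma^1_{\pi\sigma}=s^2\big(\gamma_+(\pi^{-1}\sigma)+\operatorname{tr}G_-\big),\qquad
\Sigma^0_{\pi\sigma}=s^2\big(\gamma_-(\pi^{-1}\sigma)+\operatorname{tr}G_+\big).
$$

Both have diagonal $s^2$. Their difference has entries $s^2(\gamma(\pi^{-1}\sigma)-\gamma(\mathrm{id}))$, so $\Gamma(\Sigma^1-\Sigma^0)\le2s^2\delta\Lambda$. Since $P_A$ annihilates constants, the corresponding Gaussian vectors satisfy

$$
\mathbb E\|P_AX^1\|^2-\mathbb E\|P_AX^0\|^2=s^2\operatorname{tr}(GP_A).
$$

**Truncation.** Let $X$ be either vector, and let $\xi\sim\mathcal N(0,s^2)$. We have $|\theta(\xi)|\le|\xi|$ and $|\theta(\xi)-\xi|\le|\xi|\mathbf 1[|\xi|>\frac14]$. By Cauchy–Schwarz and the Gaussian tail bound,

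$$
\big|\mathbb E\|P_A\theta(X)\|^2-\mathbb E\|P_AX\|^2\big|
\le2s\big(\mathbb E\,\xi^2\mathbf 1[|\xi|>\tfrac14]\big)^{1/2}
\le Ce^{-1/(128s^2)}=C\varepsilon.
$$

Lemma A.4 with $\Omega=S_K$, together with (8), now gives absolute constants $C',C''$ such that

$$
s^2(w\delta+\eta)\le C'\varepsilon+C''\varepsilon s^2\delta\Lambda.
$$

Take $\eta=C'\varepsilon/s^2=128\,C'\varepsilon\log(1/\varepsilon)$. Dividing by $s^2\delta$ leaves $w\le C''\varepsilon\Lambda$. Since $\log N\le K\log K$, both weight bounds follow. The upper bound on $m_\varepsilon(A)$ is Proposition 1.

**The equivalence.** Bounded approximate weights give bounded budgets by Proposition 1. Conversely, given $\eta>0$, choose $\varepsilon\le\varepsilon_0$ with $C\varepsilon\log(1/\varepsilon)\le\eta$. Condition (2) holds for all but finitely many $K$, and for those $K$ we have $w_\eta(A_K)\le C\varepsilon\,m_\varepsilon(A_K)^{3/2}$. The remaining weights are finite. ∎

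### A.7 Corollaries A and B: Expensive Modes

Choose $\varepsilon_0$ so that $\eta\le1/4$ in Theorem 3. It then suffices to bound $w_{1/4}$ from below. Suppose $T=\sum_g\nu_gR_g$ is within $1/4$ of $P_A$. After compression to any subspace, the normalized traces of $T$ and $P_A$ differ by at most $1/4$. On an isotypic component $I_\lambda$ of degree $d_\lambda$, the normalized trace of $R_g$ is $\chi_\lambda(g)/d_\lambda$.

**Corollary A.** Put $d=\binom{K-1}2$. If $g$ has $F$ fixed points and $t_2$ two-cycles, then

$$
\chi_{(K-2,1,1)}(g)=\tfrac12(F-1)(F-2)-t_2,\qquad
\chi_{(K-2,2)}(g)=\tfrac12(F-1)(F-2)-1+t_2.
$$

The degrees are $d$ and $d-1$. The difference of the normalized characters is

$$
\Delta(g)=\frac{1-2t_2}d-\frac{\chi_{(K-2,2)}(g)}{d(d-1)},\qquad\text{so}\qquad|\Delta(g)|\le\frac Kd.
$$

The projector onto $I_{(K-2,1,1)}$ has normalized traces 1 and 0 on the two components. Hence $\sum_g\nu_g\Delta(g)\ge1/2$, and $\sum_g|\nu_g|\ge d/(2K)$. Theorem 3 gives the bounds on passes. ∎

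**Corollary B.** Let $\chi$ be the character of $\rho$. By Schur orthogonality, the compression of $R_g$ to $A_v$ has normalized trace $\langle v,\rho(g)v\rangle$. The projector $P_{A_v}$ has normalized trace 1 on $A_v$ and $1/d$ on the whole isotypic component. Put

$$
\Delta_v(g)=\langle v,\rho(g)v\rangle-\chi(g)/d.
$$

Then $\sum_g\nu_g\Delta_v(g)\ge\frac12-\frac1d\ge\frac16$.

For fixed $g$, the function $v\mapsto\Delta_v(g)$ is 2-Lipschitz with mean zero. By (T3) and a union bound, $\max_g|\Delta_v(g)|\le C\sqrt{(\log N)/d}$ with probability at least $1-1/N$. On that event,

$$
w_{1/4}(A_v)\ge c\sqrt{\frac d{K\log K}}.
$$

The two bounds on $m_\varepsilon(A_v)$ follow from the two branches of the minimum in Theorem 3. ∎
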